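\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Large Data Sharing Markets without Priors or Subsidies:\\ Constant-Factor Welfare under Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dataset can be copied for every buyer, so its owner keeps her market power as the market grows, and the deficit of the VCG mechanism can remain as large as the whole surplus. Rasouli and Jordan asked for data sharing mechanisms that are truthful in dominant strategies, individually rational, budget balanced and approximately efficient. We construct one for any number of owners with private per-copy costs and a nonatomic population of buyers with finitely many gross substitutes valuations. It uses no prior, and on every instance it obtains at least $1/2000$ of the first-best gains from trade. Agents are risk neutral, and the only data distortion is random withholding. For $n$ strategic buyers with gross substitutes valuations in $[0,1]$ and $m$ owners, we keep exact truthfulness, exact budget balance and a constant fraction, at an additive loss of $\widetilde O((m/n)^{1/8})$ per buyer. No constant is possible if two datasets can be perfect complements, or if the mechanism must be envy-free without distorting data. The nonatomic result extends to queries with additive differential privacy costs, provided aggregate demand satisfies substitutability.
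\end{abstract}

\section{Introduction}

Much of the data used in machine learning is held by parties who bear a privacy or communication cost each time they release it. Consider a group of hospitals that license imaging archives to model developers. Each hospital knows what a release costs it. Each developer knows what any combination of archives is worth for her task. The intermediary who runs the market knows neither, has no record of past trades from which to form a prior, and has no money of its own.

\citet{RJ} formulated the intermediary's problem. They asked for a mechanism that is truthful in dominant strategies, individually rational, budget balanced and approximately welfare maximizing, and they proposed data distortion as the instrument. Their mixed-VCG mechanism covers a deficit by improving, at no cost, the data that some agents receive. Its incentive analysis treats such an improvement as a sum of money, worth the same to an agent's true and reported types. We study their problem without these two premises. Welfare is measured from the no-sharing outcome, so it equals the gains from trade.

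For ordinary goods the usual remedy is a large market, in which each trader has little effect on prices \citep{McAfee}. Replicability defeats this remedy. In the VCG mechanism buyers pay the cost of their copies, and each owner receives her cost plus her marginal contribution to welfare. Duplicating all buyers doubles both the welfare and the deficit. The owners remain an oligopoly with unknown costs.

Our main result, Theorem~\ref{thm:main}, shows that such an oligopoly can nevertheless be made approximately efficient. Suppose that each owner has a constant private cost per copy, and that datasets are gross substitutes for a nonatomic population of buyers with finitely many types. Then a prior-free mechanism has all four properties and obtains $1/2000$ of the optimal welfare \emph{at every profile of valuations and costs}. The constant does not depend on the number of owners, the number of buyer types or the range of values. We have not optimized it. The same theorem applies to the regulation, without subsidy, of firms that make substitute products at private constant marginal costs and face a known demand.

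The difficulty is that an owner's information rent is determined by what she would have sold at every higher cost. This rent must be recovered at her actual cost, from buyers who can turn to her competitors. We separate buying from selling. The intermediary buys \emph{lots} of copies, and one inequality certifies that all lots can be resold together at their floor prices. One purchasing rule secures a constant fraction of the owners' marginal contributions. If those are small, a second rule earns a profit from a random half of the owners, and a third spends it on a scaled-down VCG purchase from the other half. The profit may be tiny compared with the welfare. We show that this happens only when a correspondingly tiny quantity of data, given to the right buyers, yields a constant fraction of the welfare.

Our second problem is to make a finite number of buyers exactly truthful. Theorem~\ref{thm:finite} does so for $n$ gross substitutes buyers with values in $[0,1]$. Its additive loss per buyer vanishes when $n$ exceeds the number of owners by a sufficient polylogarithmic factor. For additive valuations, Proposition~\ref{prop:add} needs no bound on values and lets every agent both buy and sell. It obtains, without deficit, a constant fraction of the welfare created by all copies after the first copy of each dataset.

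Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:main} proves the main theorem and examines its assumptions. Section~\ref{sec:finite} treats finite markets, Section~\ref{sec:ext} treats queries and buyer-specific costs, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:lit}

Four lines of work are relevant.

\underline{Data markets:} Our model is the unilateral market of \citet{RJ}, with their additive costs and their downward distortion with isolated impact. Until Section~\ref{sec:ext} we assume that the cost of a copy does not depend on its recipient. Later work on exchanging data without money studies utility balance, fairness, stability and incentives for collecting data \citep{Bhaskara,Akrami,Hakim}.

\underline{Gains from trade with priors:} \citet{MS} showed that efficient bilateral trade requires a subsidy. \citet{DMSW} obtained a constant fraction of the first best, and \citet{LQRW} found the sharp constant $1/2$. For one constrained-additive buyer and many sellers, with all values and costs independent, \citet{CGMZ} gave polylogarithmic approximations to the second best in dominant strategies. For a unit-demand buyer in that model, \citet{BLWZ} obtain $1/4$ of the first best. The most general result we know is due to \citet{BCWWX}, who obtain $1/2$ for additive multidimensional types under downward-closed constraints, with Bayesian incentives. All of these results use a known prior that is independent across agents, and they bound welfare on average. Our constant is much smaller. It holds at every profile, in dominant strategies, with no prior, and for arbitrary gross substitutes valuations.

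\underline{Prior-free mechanisms:} Trade reduction \citep{McAfee} and its counterpart for several goods \citep{SHA} are asymptotically efficient when all traders are small. In our markets no owner need be small. Robust bilateral trade essentially reduces to posted prices \citep{HR}. We borrow four devices from this literature. The symmetry between two random halves comes from \citet{FGHK}. Learning prices from a sample of bidders follows \citet{BBHM}. The biased sample with a dominance test in Proposition~\ref{prop:add} is due to \citet{HH}. Envy-freeness as the large-market form of truthfulness is developed by \citet{AB}.

\underline{Regulation:} \citet{LM} obtain efficiency by paying a firm the consumer surplus. \citet{AmB} and \citet{WZ} find Bayesian-optimal policies for a single firm when transfers or subsidies are forbidden. \citet{GS} and \citet{BHM} study worst-case regulation of a single firm when transfers are available. To our knowledge, no earlier result guarantees a constant fraction of the surplus, without subsidy and at every cost profile, for arbitrarily many firms with differentiated products.

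\section{Unilateral Sharing with Many Owners: The Cross-Subsidy Mechanism}\label{sec:main}

We first give the model and the theorem. We then describe resale, the three purchasing rules, and the mechanism that combines them.

\subsection{Model}

Each of $m$ owners holds one dataset. Owner $j$ has a private cost $c_j\ge0$ for each copy she releases. A buyer has a nondecreasing valuation $v:\{0,1\}^m\to\R_+$ with $v(0)=0$. A \emph{population} $\mu$ assigns positive masses to finitely many valuations. The buyers' surplus at prices $p\in\R^m$ is
\[
h(p)=\sum_v\mu(v)\max_z\{v(z)-p\cdot z\}.
\]
Since data can be copied, the optimal welfare is $W=h(c)$. The set $-\partial h(p)$ consists of the aggregate demands at $p$, where buyers may randomize among their optimal bundles.

\begin{assumption}[Substitutes]\label{ass:sub}
The function $h$ is submodular: $h(p\vee p')+h(p\wedge p')\le h(p)+h(p')$.
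\end{assumption}

A valuation satisfies gross substitutes if and only if its indirect utility is submodular \citep{AM}. The assumption therefore holds for every population of such buyers, including additive and unit-demand buyers.

\begin{assumption}[Downward Distortion]\label{ass:dist}
The intermediary may withhold datasets at random, so a buyer receives a lottery over bundles. If owner $j$ releases a quantity $x_j\in\R_+$, her cost is $c_jx_j$, and the expected number of copies delivered is at most $x_j$. All agents are risk neutral and have quasilinear utility.
\end{assumption}

A mechanism maps reports to quantities, lotteries and payments. Its \emph{welfare} is the buyers' expected value minus $c\cdot x$. When we describe a mechanism by random choices, we mean their average. Payments are thus deterministic, and utilities are expectations over the mechanism's own lotteries. Individual rationality and budget balance are required at every profile.

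Let $B$ be one more than the largest value in the population. A dataset priced at $B$ is not demanded and is regarded as withheld. Costs above $B$ are replaced by $B$; an owner with cost $B$ will neither sell nor be paid. For a vector $e$, write $[e,B]$ for the box $\prod_j[e_j,B]$.

\begin{definition}[Price Lottery]
A price lottery is a finitely supported distribution over pairs $(p,y)$ with $p\in[0,B]^m$ and $y\in-\partial h(p)$. When $(p,y)$ is drawn, each buyer purchases an optimal bundle at $p$, with ties broken so that total sales are $y$.
\end{definition}

\begin{theorem}\label{thm:main}
There is a mechanism with the following properties for every population satisfying Assumption~\ref{ass:sub} and every cost vector.
\begin{enumerate}
\item[(i)] Truthful reporting is dominant and individually rational for every owner.
\item[(ii)] All buyers face the same price lottery and receive the same nonnegative rebate.
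\item[(iii)] The payments sum to zero.
\item[(iv)] The welfare is at least $W/2000$.
\end{enumerate}
\end{theorem}

By (ii), the outcome is individually rational and envy-free for buyers. If buyers are nonatomic, the mechanism reads $\mu$ from their reports. A single report does not change $\mu$, so truthful reporting is dominant for them too.

We record some facts about demand. The function $h$ is nonnegative, nonincreasing, convex and piecewise linear. Let $d(e)$ be the value of $-\nabla h(e+(\eta,\eta^2,\dots,\eta^m))$ for all small $\eta>0$. Then $d(e)\in-\partial h(e)$, and $d$ takes finitely many values. By convexity $d_j$ is nonincreasing in $e_j$. By submodularity it is nondecreasing in the other coordinates. Hence, for any vector $x$,
\begin{equation}\label{eq:mono}
x\le d(e),\quad t\ge e_j,\quad x_j\le d_j(t,e_{-j})\qquad\Longrightarrow\qquad x\le d(t,e_{-j}).
\end{equation}
For a cost vector $e\in[0,B]^m$, the marginal contribution of owner $j$ and the VCG deficit are
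\[
\Delta_j(e)=h(e)-h(B,e_{-j})=\int_{e_j}^B d_j(t,e_{-j})\,dt,\qquad \Delta(e)=\sum_j\Delta_j(e).
\]
The function $\Delta_j$ is nondecreasing in $e_{-j}$. Raising the coordinates of $p$ to $B$ one at a time therefore gives
\begin{equation}\label{eq:tele}
\sum_j\Delta_j(p_j,e_{-j})\le h(p)\quad\text{for all }p\in[e,B].
\end{equation}
In particular $\Delta(e)\le h(e)$.

We use the lemma of \citet{Myerson} in the following form. If the quantity $q(t)$ bought from an owner is nonincreasing in her report $t$ and $q(B)=0$, then the \emph{threshold payment} $tq(t)+\int_t^Bq$ is truthful and individually rational. Conversely, in any truthful rule $q$ is nonincreasing, and the utilities of types $t<t'$ differ by $\int_t^{t'}q$.

\subsection{Reselling a stock of data}

A \emph{lot} $(j,\sigma,b)$ consists of $\sigma\ge0$ copies of dataset $j$ with a floor price $b\in[c_j,B]$. Its \emph{floor value} is $\sigma b$. A \emph{stock} is a countable family of lots of finite total size. Define the monopoly profit at unit costs $a\in\R^m$ by
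\[
\pi(a)=\max\{(p-a)\cdot y:\ p\in[0,B]^m,\ y\in-\partial h(p)\}\ \ge 0.
\]

\begin{definition}[Backed Stock]
A stock is $\Lambda$-backed if $\sum_{\rm lots}\sigma(b-a_j)^+\le\Lambda\pi(a)$ for all $a\in\R^m$. Its \emph{yield} is
\[
G=\min_{p\in[c,B]}F(p),\qquad F(p)=h(p)+\sum_{\rm lots}\sigma\big(\max\{p_j,b\}-c_j\big).
\]
\end{definition}

The union of a $\Lambda$-backed and a $\Lambda'$-backed stock is $(\Lambda+\Lambda')$-backed. Every term of $F$ is nonnegative.

\begin{lemma}[Resale]\label{lem:resale}
For every $\Lambda$-backed stock with $\Lambda>0$, some price lottery sells exactly a fraction $1/(\Lambda+1)$ of the stock of each dataset and collects at least that fraction of the total floor value. Its welfare is at least $G/(\Lambda+1)$.
\end{lemma}

\begin{proof}
Projecting $p$ onto $[c,B]$ does not increase $F$, so a minimizer $p^*$ on this box is a global minimizer. By the optimality condition, there is $y\in-\partial h(p^*)$ such that each $y_j$ lies between the total size of $j$'s lots with $b<p^*_j$ and the total size of those with $b\le p^*_j$. Remove the quantity $y$ from the stock, taking all lots of the first kind and the required part of those with $b=p^*_j$. Let the remainder have quantity vector $x'$ and floor value $R'$. Then
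\[
p^*\cdot y+R'=\sum_{\rm lots}\sigma\max\{p^*_j,b\},\qquad R'-a\cdot x'\le\Lambda\pi(a)\quad\text{for all }a.
\]

Let $K$ be the set of pairs (expected sales, expected revenue) of price lotteries. It is the convex hull of a compact set, hence compact. We claim that $K$ contains $(x'/\Lambda,R)$ for some $R\ge R'/\Lambda$. Otherwise, separation from $K-(\{0\}\times\R_+)$ gives $a\in\R^m$ and $\lambda\ge0$ with
\[
(\lambda R'-a\cdot x')/\Lambda>\max_{(x,R)\in K}(\lambda R-a\cdot x).
\]
By compactness we may take $\lambda>0$, and then $\lambda=1$. The right side is now $\pi(a)$, a contradiction.

Use $(p^*,y)$ with probability $1/(\Lambda+1)$ and the lottery just found otherwise. Sales are $(y+x')/(\Lambda+1)$, revenue is at least $(p^*\cdot y+R')/(\Lambda+1)$, and the buyers' surplus is at least $h(p^*)/(\Lambda+1)$. Welfare is surplus plus revenue minus cost, so it is at least $F(p^*)/(\Lambda+1)$.
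\end{proof}

Substitutability allows backing to be checked one owner at a time. For $x\ge0$ let $f_x(p)=h(p)+x\cdot p$. Say that $x$ is \emph{absorbed at} $p$ if $f_x(p')\ge f_x(p)$ for all $p'\le p$ in $\R^m$. By the optimality condition for convex functions, this holds if and only if $x\le y$ for some $y\in-\partial h(p)$. It is preserved under limits in $p$. If $x$ is absorbed at $p$, submodularity gives
\begin{equation}\label{eq:join}
f_x(p'\vee p)\le f_x(p')+f_x(p)-f_x(p'\wedge p)\le f_x(p')\quad\text{for all }p'.
\end{equation}

\begin{lemma}[Joint Backing]\label{lem:back}
Consider one lot $(j,x_j,b_j)$ per owner. Suppose that for each $j$ with $x_j>0$, the vector $x$ is absorbed at some $p^j\in[0,B]^m$ with $p^j_j\ge b_j$. Then these lots are $1$-backed.
\end{lemma}

\begin{proof}
Assume $x\ne0$ and let $\hat p=\bigvee_jp^j$. Repeated use of \eqref{eq:join} shows that $x$ is absorbed at $\hat p$. Fix $a$, let $J=\{j:x_j>0,\ b_j>a_j\}$, and let $\bar p$ equal $\hat p$ on $J$ and $B$ elsewhere. For $p'\le\bar p$, monotonicity and submodularity give
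\[
h(p')-h(\bar p)\ge h(p'_J,\bar p_{-J})-h(\bar p)\ge h(p'_J,\hat p_{-J})-h(\hat p)\ge\sum_{j\in J}x_j(\hat p_j-p'_j).
\]
So the restriction of $x$ to $J$ is absorbed at $\bar p$, and some $y\in-\partial h(\bar p)$ has $y_j\ge x_j$ on $J$. As $y$ vanishes outside $J$, we get $\pi(a)\ge(\bar p-a)\cdot y\ge\sum_{j\in J}x_j(b_j-a_j)$.
\end{proof}

\subsection{Three purchasing rules}

For a set $X$ of owners, let $c^X$ equal $c$ on $X$ and $B$ elsewhere. Each rule below is applied to a vector $e$ of this form. It buys nothing from owners with $e_j=B$.

The first rule uses doubling quantiles, which also appear in the analysis of \citet{DMSW}. It lets each owner decide how a fixed sequence of weights is assigned to them.

\begin{definition}[Ranked Purchase]
For owner $j$ and each \emph{level} $k\in\mathbb Z$, let
\[
b_k=\sup\{t\in[0,B]:d_j(t,e_{-j})\ge2^k\},\qquad g_k=2^k(b_k-e_j),
\]
with $\sup\emptyset=0$. List the levels with $g_k>0$ as $k_1,k_2,\dots$ in nonincreasing order of $g_k$. With $w_r=1/(r(r+1))$, buy the lot $(j,w_r2^{k_r},b_{k_r})$ for each rank $r$, and pay its floor value.
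\end{definition}

The powers of two not exceeding a number $D\ge 0$ sum to between $D$ and $2D$. Integrating this with $D=d_j(\cdot,e_{-j})$ gives, for $t\in[0,B]$,
\begin{equation}\label{eq:levels}
\Delta_j(t,e_{-j})\le\sum_k2^k(b_k-t)^+\le2\Delta_j(t,e_{-j}).
\end{equation}
In particular the positive $g_k$ are summable, so they can be listed in order.

\begin{lemma}\label{lem:rank}
The ranked purchase is truthful, individually rational and $1$-backed. Every stock containing it has yield $G\ge\Delta(e)/18$.
\end{lemma}

\begin{proof}
The floors $b_k$ do not depend on $j$'s report. Her utility $\sum_rw_r2^{k_r}(b_{k_r}-c_j)$ is maximized by listing exactly the profitable levels, in order of profit. A truthful report does this.

Fix a rank $r$. Let $x_j=2^{k_r}$ for the list of owner $j$, or $x_j=0$ if she has no such entry. If $x_j>0$, then $x_j\le d_j(t,e_{-j})$ for $e_j\le t<b_{k_r}$. Thus $x\le d(e)$. By \eqref{eq:mono}, $x$ is absorbed at $(t,e_{-j})$ for these $t$, and hence at $(b_{k_r},e_{-j})$. By Lemma~\ref{lem:back}, the lots of rank $r$ are $w_r$-backed. Since $\sum_rw_r=1$, the purchase is $1$-backed.

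For the yield, fix $j$ and $t\in[e_j,B]$, and put
\[
H=\Delta_j(t,e_{-j}),\qquad Q=\sum_rw_r2^{k_r}\big(\max\{t,b_{k_r}\}-e_j\big).
\]
We claim that $\Delta_j(e)\le18(H+Q)$. We may assume $t>e_j$ and $\Delta_j(e)>0$, so that $Q>0$. Let $Z=\sum_rg_{k_r}$, which is at least $\Delta_j(e)$, and let $u_k=2^k(t-e_j)$. Each listed level satisfies $g_k=2^k(b_k-t)^++\min\{g_k,u_k\}$. By \eqref{eq:levels}, the first terms sum to at most $2H$. To bound the second terms, let $k^*$ be the largest integer with $u_{k^*}\le2Q$.
\begin{itemize}
\item Levels $k\le k^*$ contribute at most $2u_{k^*}\le4Q$.
\item The next five levels contribute at most $\sum_{r\le5}g_{k_r}\le6\sum_{r\le5}w_rg_{k_r}\le6Q$. This is Chebyshev's sum inequality, with $\sum_{r\le5}w_r=5/6$.
\item If level $k=k^*+6+\ell$ with $\ell\ge0$ has rank $r$, then $w_ru_k\le Q$ and $u_k>2^{6+\ell}Q$. Hence $r(r+1)>2^{6+\ell}$. This gives $r\ge8\cdot2^i$ for $\ell=2i$ and $r\ge11\cdot2^i$ for $\ell=2i+1$. Since $g_{k_r}\le Z/r$, these levels contribute at most $2(\frac18+\frac1{11})Z=\frac{19}{44}Z$.
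\end{itemize}
Therefore $Z\le\frac{44}{25}(2H+10Q)\le18(H+Q)$, as claimed.

Given $p\in[c,B]$, apply the claim with $t=\max\{p_j,e_j\}$ and sum over $j$. By \eqref{eq:tele}, the terms $H$ sum to at most $h(p\vee e)\le h(p)$. The terms $Q$ appear in $F(p)$. So $\Delta(e)\le18F(p)$.
\end{proof}

The second rule raises money. For $s\in[0,1]$, let
\[
V_e(s)=\min_{p\in[e,B]}\{h(p)+s\,d(e)\cdot(p-e)\},
\]
and fix a minimizer $P^s(e)$. One can read $V_e(s)$ as the welfare attainable with a fraction $s$ of the efficient quantities, and $P^s(e)$ as the corresponding clearing prices. The function $V_e$ is concave and nonnegative, $V_e(1)=h(e)$, and $V_e(s)\to0$ as $s\to0$.

\begin{definition}[Fund-Raising Purchase]
For each $s\in\{\frac12,\frac14,\dots\}$ and each owner $j$, call $t\in[0,B]$ \emph{safe} if
\[
d_j(t,e_{-j})\big(P^s_j(t,e_{-j})-t\big)\ge\Delta_j(t,e_{-j}).
\]
The point $B$ is safe. Let $t_j$ maximize $d_j(t,e_{-j})$ over safe $t\ge e_j$, taking $t_j=e_j$ if $e_j$ is safe. Put $x_j=d_j(t_j,e_{-j})$ and $b_j=P^s_j(t_j,e_{-j})$. Buy the lot $(j,s^2x_j,b_j)$ at its threshold payment. The \emph{fund} $\Phi(e)$ is the total floor value of all these lots minus the total payment.
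\end{definition}

\begin{lemma}\label{lem:fund}
The fund-raising purchase is truthful, individually rational and $1$-backed. Its fund is nonnegative, and for every $s\in\{\frac12,\frac14,\dots\}$,
\begin{equation}\label{eq:fund}
\Phi(e)\ge s\big(h(e)-V_e(s)-\Delta(e)\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $s$. The safe set does not depend on $j$'s report, so $x_j$ is nonincreasing in that report. This gives truthfulness and individual rationality.

The vector $x'=s\,d(e)$ is absorbed at $e$. For $p'\le P^s(e)$, inequality \eqref{eq:join} gives $f_{x'}(p')\ge f_{x'}(p'\vee e)\ge f_{x'}(P^s(e))$. So $s\,d(e)$ is absorbed at $P^s(e)$, and this holds for every cost vector. By \eqref{eq:mono}, $sx\le s\,d(t_j,e_{-j})$, so $sx$ is absorbed at $P^s(t_j,e_{-j})$ for every $j$. By Lemma~\ref{lem:back}, the lots of scale $s$ are $s$-backed. The scales sum to one.

At a report $t$, the quantity $x_j$ is at most $d_j(t,e_{-j})$, and it is constant for $t\in[e_j,t_j]$. The payment is therefore at most $s^2\big(t_jx_j+\Delta_j(t_j,e_{-j})\big)$. Since $t_j$ is safe, this is at most the floor value. Distinguishing whether $e_j$ is safe, we see that the lot adds at least
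\[
s^2\big(d_j(e)(P^s_j(e)-e_j)-\Delta_j(e)\big)^+
\]
to the fund. With $\kappa(s)=d(e)\cdot(P^s(e)-e)$, it follows that $\Phi(e)\ge\sum_ss^2(\kappa(s)-\Delta(e))^+$. Using $P^s(e)$ in the definition of $V_e(2s)$ gives $s\kappa(s)\ge V_e(2s)-V_e(s)$. Summing over the scales $s'\ge s$, we obtain
\[
\Phi(e)\ge s\sum_{s'\ge s}s'\big(\kappa(s')-\Delta(e)\big)\ge s\big(V_e(1)-V_e(s)-\Delta(e)\big).\qedhere
\]
\end{proof}

The third rule spends a given fund on a scaled-down VCG purchase. It stops increasing an owner's quantity once her marginal contribution reaches half of the welfare.

\begin{definition}[Subsidized Purchase]
Given a fund $\Phi\ge0$, let $h_j=h(B,e_{-j})$. If $h_j=0$, buy nothing from $j$. Otherwise let $\varepsilon_j=\min\{1,\Phi/(2h_j)\}$, and let $t_j$ be the least $t\ge e_j$ with $\Delta_j(t,e_{-j})\le h_j$. Buy the lot $(j,\varepsilon_jd_j(t_j,e_{-j}),t_j)$ at its threshold payment.
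\end{definition}

\begin{lemma}\label{lem:spend}
For a fixed $\Phi$, the subsidized purchase is truthful, individually rational and $1$-backed. Its payments exceed its floor value by at most $\Phi$. If $\Phi\ge\Phi(e)$, then every stock containing the ranked and subsidized purchases at $e$ has yield $G\ge h(e)/36$.
\end{lemma}

\begin{proof}
The factor $\varepsilon_j$ does not depend on $j$'s report, and $t_j$ is nondecreasing in it, so her quantity is nonincreasing. By \eqref{eq:mono}, the vector of quantities is absorbed at each $(t_j,e_{-j})$, and Lemma~\ref{lem:back} applies. The payment to $j$ exceeds the floor value by
\[
\varepsilon_j\Delta_j(t_j,e_{-j})\le\frac\Phi2\min\Big\{\frac{\Delta_j(e)}{h_j},1\Big\}\le\Phi\,\frac{\Delta_j(e)}{h(e)},
\]
where we used $h(e)=h_j+\Delta_j(e)$. These amounts sum to at most $\Phi$, because $\Delta(e)\le h(e)$.

Now let $\Phi\ge\Phi(e)$. If $\Delta(e)\ge h(e)/2$, Lemma~\ref{lem:rank} gives the yield bound. So suppose $\Delta(e)<h(e)/2$. Then \eqref{eq:fund} with small $s$ shows that $\Phi>0$. Also, every $j$ has $t_j=e_j$ and $\varepsilon_j\ge\varepsilon:=\min\{1,\Phi/(2h(e))\}$. For $p\in[c,B]$, the subsidized lots therefore give
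\[
F(p)\ge h(p\vee e)+\varepsilon\,d(e)\cdot\big((p\vee e)-e\big)\ge V_e(\varepsilon).
\]
Hence $G\ge V_e(\varepsilon)$. If $\varepsilon\ge1/12$, concavity gives $G\ge h(e)/12$.

Otherwise choose $\rho\in[6,12)$ such that $s=\rho\varepsilon$ is a power of $1/2$. Concavity gives $V_e(s)\le\rho G$, and Lemma~\ref{lem:rank} gives $\Delta(e)\le18G$. Substituting these and $\Phi(e)\le\Phi=2\varepsilon h(e)$ in \eqref{eq:fund} yields
\[
(1-2/\rho)\,h(e)\le(\rho+18)\,G.
\]
Finally $\rho(\rho+18)/(\rho-2)\le36$, since $(\rho-6)(\rho-12)\le0$.
\end{proof}

\subsection{The cross-subsidy mechanism}

\begin{definition}[Cross-Subsidy Mechanism]
Split the owners into sets $X$ and $Y$ by independent fair coins. Form the stock consisting of the fund-raising purchase at $c^X$, the ranked purchase at $c^Y$, and the subsidized purchase at $c^Y$ with fund $\Phi(c^X)$. This stock is $3$-backed. Buy one quarter of each lot for one quarter of its payment. Sell the copies by the price lottery of Lemma~\ref{lem:resale}, and divide the remaining money equally among the buyers.
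\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the split. Owners in $X$ take part in one truthful purchase. Owners in $Y$ take part in two, and they cannot affect the fund. This proves (i).

Before scaling, the fund-raising purchase costs $\Phi(c^X)$ less than its floor value. The ranked purchase costs exactly its floor value, and the subsidized purchase costs at most $\Phi(c^X)$ more than its floor value. By Lemma~\ref{lem:resale}, revenue covers the payments. This proves (ii) and (iii).

The welfare is at least $\E[G]/4$, where $G$ is the yield of the stock. Suppose first that $\Delta_j(c)>W/2$ for some $j$. With probability $1/2$ we have $j\in Y$, and then $\Delta(c^Y)\ge\Delta_j(c)$. By Lemma~\ref{lem:rank}, the welfare is at least $W/288$.

Now suppose that $\Delta_j(c)\le W/2$ for all $j$. Exchanging $X$ and $Y$ preserves the distribution of the split, and at least one of the two orientations has $\Phi(c^X)\ge\Phi(c^Y)$. Lemma~\ref{lem:spend} therefore gives
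\[
\E[G]\ge\tfrac1{72}\,\E\min\{h(c^X),h(c^Y)\}.
\]
The set function $X\mapsto h(c^X)$ is monotone and submodular, and it vanishes at $\emptyset$. Its increments along any ordering of the owners form a vector $a\ge0$ with
\[
\sum_ja_j=W,\qquad \sum_{j\in X}a_j\le h(c^X)\quad\text{for all }X.
\]
Convex combinations of such vectors have the same properties. We can arrange that $a_j\le W/2$ for all $j$. Indeed, if $a_j>W/2$, mix $a$ with the vector of an ordering that puts $j$ last, whose $j$th entry is $\Delta_j(c)$, until $a_j=W/2$. With independent uniform signs,
\[
\E\min\{h(c^X),h(c^Y)\}\ge\frac12\Big(W-\E\Big|\sum_j\pm a_j\Big|\Big)\ge\frac12\Big(W-\Big(\sum_ja_j^2\Big)^{1/2}\Big)\ge\frac{1-2^{-1/2}}2\,W.
\]
The welfare is thus at least $(1-2^{-1/2})W/576\ge W/2000$.
\end{proof}

Two examples show what happens without substitutability or without distortion. Both concern mechanisms that are truthful for owners, individually rational and free of deficits, and that obtain a fraction $\gamma>0$ of $W$ at every cost vector.

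\begin{example}[No guarantee with complements]\label{ex:comp}
A unit mass of buyers values two datasets together at $1$ and either alone at $0$. On the triangle where $W=1-c_1-c_2>0$, let $q(c)$ be the mass receiving both. Welfare is at most $q(c)W$, so $q_*=\inf q\ge\gamma$. By Myerson's lemma, each owner has utility at least $q_*W$. Their utilities sum to at most the welfare. Hence $q(c)\ge2q_*$ throughout the triangle, a contradiction. Reading $1-c_2$ as the value of one strategic buyer, the same computation recovers the known impossibility for prior-free bilateral trade.
\end{example}

\begin{example}[No envy-free guarantee without distortion]
Consider one dataset and buyer types $0,\dots,K$. Type $0$ has mass $1$ and value $2$. Type $\ell\ge1$ has mass $2^\ell$ and value $1+\beta2^{-\ell}$, where $\beta>0$ is small. At every cost in $(1+\beta,2)$ the owner must release at least $\gamma$. Her utility at cost $1$ is therefore at least $\gamma(1-\beta)$.

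Let $q_\ell$ be the delivery probability of type $\ell$ at cost $1$, and put $q_{K+1}=0$. Envy-freeness gives $q_0\ge\dots\ge q_K$. With individual rationality, it also bounds the payment of type $\ell$ by $\sum_{k\ge\ell}v_k(q_k-q_{k+1})$, where $v_k$ is the value of type $k$. Revenue minus cost is thus at most $1-q_1+2\beta$. Moreover $W=1+\beta K$, while the welfare is at most $1+q_1\beta K$. Hence
\[
\gamma-\frac1{\beta K}\le q_1\le1-\gamma+3\beta.
\]
Let $\beta\to0$ and $\beta K\to\infty$. Then no $\gamma>0$ is compatible with $q_1\in\{0,1\}$. Even with distortion we get $\gamma\le1/2$, so the constant of Theorem~\ref{thm:main} cannot be raised above $1/2$.
\end{example}

\section{Finitely Many Buyers: Exact Dominant Strategies}\label{sec:finite}

Theorem~\ref{thm:main} applies to a finite list of buyers, but a buyer may then influence the price lottery. In this section we remove that influence.

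\subsection{Model}

There are $n\ge3$ buyers, each of mass one. For a set $T$ of buyers, $h_T$ denotes their surplus function. Assumption~\ref{ass:dist} remains in force. In particular, an owner bears the cost of a released copy even if the intermediary withholds it. This is the isolated impact assumption of \citet{RJ}.

\subsection{Gross substitutes valuations}

\begin{theorem}\label{thm:finite}
Suppose the $n$ buyers are distinct from the $m$ owners and have gross substitutes valuations with values in $[0,1]$. There is a prior-free mechanism that is dominant-strategy truthful and individually rational for all agents, has payments summing to zero, and obtains at every profile welfare at least
\[
\frac W{8000}-O\Big(n\,(m/n)^{1/8}\log^{9/8}(nm)\Big).
\]
\end{theorem}

\begin{proof}
Put $L=\ln(nm)$, $\delta=\sqrt{mL/n}$, $\eta=\sqrt\delta$ and $\theta=10L\delta^{1/4}$. If $\delta\ge1$, no trade satisfies the bound, so assume $\delta<1$. Replace the report of one fixed buyer by the zero valuation, and give her all money left at the end. This lowers $W$ by at most $1$, and we write $W$ for the new value. We run each of the following two markets with probability $1/2$.

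\emph{The sampled market.} Split the buyers into a sample $T$ and an active set $A$ by fair coins. The sample receives and pays nothing. If $h_T(c)<\theta n$, there is no trade. Otherwise, buy the quantities that the cross-subsidy mechanism prescribes for the population $T$. Since $h_T$ is nonincreasing, each owner's quantity remains nonincreasing in her report. Pay the threshold payments of this truncated rule. They are at most the payments of the cross-subsidy mechanism, which are themselves threshold payments by Myerson's lemma.

Draw $(p,y)$ from the price lottery computed for $T$. Sell to $A$ by a VCG auction with supply $y$ and reserves $(1-\eta)p$. That is, choose lotteries over bundles $z_i$ that maximize
\[
\sum_{i\in A}\E\big[v_i(z_i)-(1-\eta)p\cdot z_i\big]\quad\text{subject to}\quad\sum_{i\in A}\E[z_i]\le y,
\]
and charge each buyer her expected reserves plus her externality in this objective. The auction is truthful and individually rational. Unsold copies are withheld.

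Let $\Gamma=\sup_{p\ge0}|h_T(p)-h_A(p)|$. Let $U$ be the optimal value of the auction and $y'$ its sales. By linear programming duality and $y\in-\partial h_T(p)$,
\[
U=\min_{\lambda\ge0}\{h_A((1-\eta)p+\lambda)+\lambda\cdot y\}\ge h_T(p)+\eta\,p\cdot y-\Gamma.
\]
On the other hand, $U\le h_A(p)+\eta\,p\cdot y'\le h_T(p)+\Gamma+\eta\,p\cdot y'$. So $p\cdot y'\ge p\cdot y-2\Gamma/\eta$. Since $p\cdot y\le n$, revenue is at least $p\cdot y-\eta n-2\Gamma/\eta$. The buyers' value is
\[
U+(1-\eta)p\cdot y'\ge h_T(p)+p\cdot y-3\Gamma/\eta,
\]
and $h_T(p)+p\cdot y$ is the value that $(p,y)$ would have given the sample.

To bound $\Gamma$, it suffices to consider $p\in[0,2]^m$. Rounding to a grid of mesh $1/(nm)$ changes $h_T-h_A$ by at most $1$. At each grid point this difference is a sum of $n$ independent symmetric terms in $[-1,1]$. The subgaussian maximal inequality gives
\[
\E[\Gamma]\le1+\sqrt{2n\ln\big(2(2nm+1)^m\big)}\le4n\delta.
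\]
The sampled market therefore has expected deficit at most $12n\sqrt\delta$. Since $\E[h_T(c)]=W/2$, its expected welfare is at least $(W/2-\theta n)/2000-12n\sqrt\delta$. If $W<\theta n$, it never opens.

\emph{The posted market.} Let $\zeta=1/(nm)$. Draw $t$ and $u$ independently from the density $1/(Lx)$ on $[\zeta,1]$. Offer every dataset with $c_j\le t$ to all buyers at price $t+u$, and pay its owner $t$ per copy sold. This is truthful and individually rational, and its profit and welfare are nonnegative.

Let $H_t(r)$ be the buyers' surplus when the offered datasets all have price $r$. The number of copies sold is $-H_t'(r)$ for almost every $r$, and each copy earns $u$. Integrating over $u$, the expected profit is
\[
\frac1{L^2}\int_\zeta^1H_t(t+\zeta)\,\frac{dt}t.
\]
Let $S_i$ be an optimal bundle of buyer $i$ at prices $c$. Let $a_{ij}\ge 0$, for $j\in S_i$, be her marginal values along some ordering of $S_i$. Gross substitutes valuations are submodular \citep{GSt}, so she values each $S\subseteq S_i$ at no less than $\sum_{j\in S}a_{ij}$. Hence
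\[
H_t(t+\zeta)\ge\sum_i\sum_{j\in S_i:\,c_j\le t}(a_{ij}-\zeta-t)^+.
\]
Integrate each term over $[c_j+\zeta,a_{ij}-\zeta]$, where $1/t\ge1/a_{ij}$. By the Cauchy--Schwarz inequality and $\sum a_{ij}\le n$, the expected profit is at least
\[
\frac1{L^2}\sum_{i,j:\,a_{ij}>0}\frac{\big((a_{ij}-c_j-2\zeta)^+\big)^2}{2a_{ij}}\ge\frac{\big((W-2)^+\big)^2}{2nL^2}.
\]

If the sampled market can open, then $W\ge\theta n\ge4$. The profit of the posted market is then at least $\theta^2n/(8L^2)\ge12n\sqrt\delta$. The averaged payments thus leave a nonnegative amount for the designated buyer at every profile. The welfare is at least half that of the sampled market, hence at least $W/8000-O(\theta n)$.
\end{proof}

\subsection{Additive valuations}

Let $W_1$ be the optimal welfare when each dataset may be given to only one buyer. Then $W-W_1$ is the welfare created by replicability.

\begin{proposition}\label{prop:add}
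Suppose valuations are additive, with no bound on values, and each owner may also buy the other datasets. There is a prior-free, dominant-strategy truthful, individually rational mechanism with no deficit and with welfare at least $(W-W_1)/288$.
\end{proposition}

\begin{proof}
Utilities separate across datasets, and each agent has one role for each dataset. It suffices to treat one dataset, with cost $c$ and values $v_1\ge v_2\ge\cdots$. Put each buyer in the sample $T$ with probability $1/4$, and otherwise in $A$. Say that the split \emph{passes} if, for every $k\le|T|$, the set $A$ has a $k$th highest value and it is at least the $k$th highest value in $T$. If the split fails, there is no trade.

If it passes, carry out half of the ranked purchase for the population $T$. With one dataset, $\Delta(c)=h_T(c)$. By Lemmas~\ref{lem:resale} and~\ref{lem:rank}, some price lottery for $T$ sells these copies, covers the payment and has welfare at least $h_T(c)/36$. This lottery is a mixture of sales to $k$ highest buyers of $T$, at a price $p$ that they all accept. Replace each such sale by a sale to the $k$ highest buyers of $A$, breaking ties by index.

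Raising a bid in $A$ preserves both passing and winning. Charging each winner the infimum of her winning bids is therefore truthful and individually rational. This charge is at least $p$, because the split must pass. So the quantity is unchanged, and neither revenue nor value falls. The owner remains truthful, since passing does not depend on $c$.

Fix $i\ge2$. The split passes if $1\in A$, $i\in T$, and every prefix of the remaining buyers has at least as many members in $A$ as in $T$. By the gambler's ruin formula, the last event has probability at least $2/3$. So $i\in T$ and the split passes with probability at least $\frac34\cdot\frac14\cdot\frac23=\frac18$. The welfare is thus at least $\frac1{288}\sum_{i\ge2}(v_i-c)^+=(W-W_1)/288$.
\end{proof}

\section{Extensions to Differential Privacy and Buyer-Specific Costs}\label{sec:ext}

\citet{RJ} also consider markets for queries, in which each answer imposes an additive privacy cost on the owner. A bundle is then a vector $z\in\{0,\dots,K\}^m$ of query counts, and $c_j$ is the cost per query.

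\begin{corollary}
Theorem~\ref{thm:main} holds for query markets in which $h$ is submodular, with the same constant for every $K$.
\end{corollary}

\begin{proof}
The proof uses only the following facts. The function $h$ is nonnegative, nonincreasing, convex, piecewise linear and submodular; $-\partial h$ is the aggregate demand; and nothing is demanded at price $B$. All of them remain true.
\end{proof}

In their general model, each of $N$ agents both buys and sells, and the cost $c_j(i)$ depends on the recipient $i$. Each cost then concerns a single buyer, and Example~\ref{ex:comp} rules out a prior-free constant. A prior on valuations alone is enough.

\begin{corollary}
Suppose the agents' valuations are drawn independently from known, finitely supported distributions $\mu_i$ on gross substitutes valuations, and the costs $c_j(i)$ are arbitrary. There is a mechanism that, for every cost profile and in expectation over valuations, has no deficit and obtains at least $1/2000$ of the optimal welfare. Truthful reporting is optimal and individually rational for every type of every agent, in expectation over the others' truthfully reported valuations and whatever costs they report.
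\end{corollary}

\begin{proof}
For each $i$, run the cross-subsidy mechanism without rebates on the population $\mu_i$ and the costs $(c_j(i))_{j\ne i}$. Offer its price lottery to agent $i$. Nothing that $i$ reports affects this lottery, and her reported valuation affects no other market. Averaged over her valuation, sales, revenue and welfare are those of Theorem~\ref{thm:main}. Utilities and welfare add across the $N$ markets.
\end{proof}

\section{Conclusions}\label{sec:conc}

With substitutable datasets, constant per-copy costs and a large population of buyers, a constant fraction of the first best is compatible with dominant strategies, individual rationality and exact budget balance. No prior is needed, the owners may be few or many, and data is only ever withheld.

Three questions remain. The best constant in Theorem~\ref{thm:main} lies between $1/2000$ and $1/2$. We do not know whether the additive loss in Theorem~\ref{thm:finite} can be replaced by $O(W_1)$, as Proposition~\ref{prop:add} suggests. Finally, we have not studied the complexity of computing the mechanisms.

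\end{document}
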